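# How many significant peaks can a one-dimensional phylogenetic likelihood function have?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dinh and Matsen showed that the likelihood of a single branch length can have any number of local maxima, and that $O(k)$ sites suffice for $k$ of them. We ask how many can be statistically significant, that is, separated by drops of at least $\Delta$ in log-likelihood. For alignments with $S$ sites, the answer is governed by $L=\log(S/\Delta)$.

For the Kimura 2-parameter model with $\kappa=3$, the largest number of significant peaks is asymptotic to $L/\log\rho^2$, where $\rho^2\approx30.96$ is an explicit conformal invariant. For reversible models in which all substitutions are allowed, the number is $O(L\log L)$, and this order can be attained. If some substitutions are forbidden, the number is asymptotic to $dL^2/(4\pi^2)$, where $d$ is the diameter of the substitution graph, whatever the values of the rates. For codon models this gives $3L^2/(4\pi^2)$, even when all edges share one rate matrix.

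## 1. Introduction

Phylogenetic software usually optimizes or samples branch lengths one at a time, often with the help of a unimodal surrogate for the likelihood [2]. A shallow secondary maximum does little harm to such a procedure. A maximum behind a deep valley can trap an optimizer or a sampler, and can split a likelihood-ratio confidence set.

The full likelihood surface can have several maxima [13], although for the binary model it is well behaved near the true parameters when branches are short [1]. In one dimension, Fukami and Tateno [5] proved unimodality for the simplest nucleotide models. Dinh and Matsen [3] extended this to likelihoods whose characteristic polynomials have only real roots. They also proved that under the Kimura 2-parameter model with $\kappa=3$, any polynomial of degree $n$ in $e^{-t/2}$ is an $n$-site likelihood, up to rescaling and translation. Their translation adds a large constant to the likelihood itself, so it preserves the maxima but not the likelihood ratios. We know of no work that determines how many deep peaks a given amount of data can support.

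In this work we count the peaks of depth $\Delta$, in the worst case over all trees and all alignments with $S$ sites. For the model of [3] the count is about $0.29\log(S/\Delta)$. Asymptotically, each further significant peak therefore takes 31 times as much data. The constant comes from the pair of discs that [3] identified as free of non-real roots.

We then treat all reversible models. The order of growth changes to $\log^2(S/\Delta)$ as soon as one substitution rate vanishes, because peaks can then accumulate at short branch lengths. In this regime we find the exact leading constant, which depends only on the diameter of the substitution graph. The result applies to the standard codon models [6, 10], where the stop codons play an unexpected role in the proof.

Several of our tools come from approximation theory. The description of bounded analytic functions by condenser capacities and Blaschke products is due to Widom [15] and to Fisher and Micchelli [4]. Approximation by polynomials with roots spread along a curve goes back to MacLane [9] and Korevaar [7]. The squared logarithm is akin to Newman's root-exponential rate for rational approximation of $|x|$ [11].

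## 2. Background and Definitions

### 2.1 One-dimensional likelihood functions

We use the setting of [3]. Sites evolve independently on a finite state set $\Omega$. Each edge has a positive length and an irreducible rate matrix, and all these matrices are reversible with respect to one stationary distribution. We vary the length $t$ of one edge, whose rate matrix is $Q$, and write $P(t)=e^{tQ}$. The log-likelihood is
$$
\ell(t)=\sum_{s=1}^S\log\lambda_s(t),\qquad \lambda_s(t)=\sum_{i,j}b^s_{ij}P_{ij}(t),
$$
where each matrix $b^s$ is non-negative and non-zero. A tree is *homogeneous* if every edge has rate matrix $Q$.

The *substitution graph* joins $i$ and $j$ when $Q_{ij}>0$. Let $d_{ij}$ be its graph distance and $d$ its diameter, so that $d=1$ means that all substitutions are allowed. The exponential series gives
$$
P_{ij}(t)=c_{ij}t^{d_{ij}}(1+O(t))\quad(t\to0),\qquad c_{ij}>0,\quad c_{ii}=1. \tag{2.1}
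$$

### 2.2 Significant peaks

**Definition 2.1.** The function $\ell$ has *$k$ peaks of depth $\Delta$* if there are $0<t_0<\dots<t_{2k}$ with
$$
\ell(t_{2j-1})\ge\Delta+\max\{\ell(t_{2j-2}),\ell(t_{2j})\},\qquad j=1,\dots,k.
$$
We write $M_Q(S,\Delta)$ for the largest such $k$ over all trees and all alignments with at most $S$ sites. We write $M^{\rm hom}_Q(S,\Delta)$ for the largest $k$ over homogeneous trees.

For example, $\Delta=1.92$ is the drop that defines a 95% likelihood-ratio interval. Throughout, $Q$ is fixed, $\Delta\ge1$ and $L=\log(S/\Delta)$. Asymptotic statements hold as $L\to\infty$, uniformly in $\Delta$. Constants $c,C>0$ never depend on the tree, the data, $S$ or $\Delta$.

Call an increasing sequence of points *$\Delta$-alternating* if the increments of $\ell$ along it alternate in sign and have modulus at least $\Delta$. In Definition 2.1, replace each $t_{2j-1}$ by a maximizer on $[t_{2j-2},t_{2j}]$. Then replace each $t_{2j}$ with $0<j<k$ by a minimizer on $[t_{2j-1},t_{2j+1}]$. Thus $k$ peaks give a $\Delta$-alternating sequence of $2k-1$ *stationary points*, beginning with a maximum.

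### 2.3 Realizing site likelihoods

Repeating each site $\lceil\Delta\rceil$ times shows that $M_Q(S,\Delta)\ge M_Q(\lfloor S/\lceil\Delta\rceil\rfloor,1)$, and likewise for $M_Q^{\rm hom}$. It therefore suffices to prove lower bounds for $\Delta=1$. We use the following approximate version of [3, Theorem 5.1], proven in the Appendix.

**Lemma 2.1.** *Let $a\in\Omega$ and let $v^1,\dots,v^S$ be non-zero, non-negative vectors. Up to additive constants, the function*
$$
\sum_{s=1}^S\log\sum_iP_{ai}(t)v_i^s \tag{2.2}
$$
*is a pointwise limit on $(0,\infty)$ of log-likelihoods with $S$ sites. If $d=1$, the trees can be taken homogeneous.*

Consequently, $k$ peaks of depth greater than $1$ in (2.2) give $M_Q(S,1)\ge k$. The trees can also be made binary by inserting short edges.

## 3. The Kimura 2-parameter model

Let $Q$ be the Kimura matrix with $\kappa=3$, scaled as in [3], and put $x=e^{-t/2}$. Each row of $P(t)$ consists of the polynomials
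$$
P_1=\tfrac14(1+x+2x^2),\qquad P_2=\tfrac14(1+x-2x^2),\qquad P_3=\tfrac14(1-x),
$$
the last of them twice. These are linearly independent, and for real $x$ and complex $z$,
$$
|x-z|^2=|z-1|^2P_1+(|z-1|^2-2)P_2+2(|z+1|^2-1)P_3.
$$
As observed in [3, Lemma 6.1], it follows that $|x-z|^2$ is a non-negative combination of the $P_i$ exactly when $z$ lies outside
$$
U=\{|z+1|<1\}\cup\{|z-1|<\sqrt2\}.
$$

Let $K$ be the complete elliptic integral of the first kind, as a function of the modulus. Define $\beta=\arcsin(1/\sqrt8)$ and
$$
r_0=\frac{\sin\frac{4\pi\beta}{3\pi+2\beta}}{\sin\frac{\pi(\pi-2\beta)}{3\pi+2\beta}}\approx0.6356,\qquad
\rho^2=\exp\frac{\pi K\big(\sqrt{1-r_0^2}\big)}{K(r_0)}\approx30.96 .
$$

**Theorem 3.1.** *For the Kimura 2-parameter model with $\kappa=3$, both $M_Q(S,\Delta)$ and $M_Q^{\rm hom}(S,\Delta)$ equal*
$$
(1+o(1))\,\frac{\log(S/\Delta)}{\log\rho^2}.
$$

For $R>1$, let $E_R$ be the interior of the ellipse with foci $\pm1$ whose semiaxes sum to $R$. The first lemma below is proven in the Appendix.

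**Lemma 3.1.** *There is a conformal map $J:U\to E_\rho$ that commutes with conjugation and maps $[0,1]$ onto $[-1,1]$. Moreover, $U$ can be enlarged to a domain $\tilde U\supset\overline U$, symmetric in the real axis and bounded by an analytic Jordan curve, that has such a map $\tilde J:\tilde U\to E_{\tilde\rho}$ with $\tilde\rho$ arbitrarily close to $\rho$.*

Real roots may lie inside $U$, even at $x=1$. The second lemma shows that they do not affect the count.

**Lemma 3.2.** *Let $h$ be holomorphic in $E_R$ and real on the real axis, with $|h|\le B$. Let $u_1,u_2,\dots$ be finitely many real numbers outside $(-1,1)$. Then a $\Delta$-alternating sequence in $(-1,1)$ for $h(u)+\sum_j\log|u-u_j|$ has length at most $\log^+(B/\Delta)/\log R+C_R$.*

*Proof.* By Bernstein's theorem [14, Theorem 8.2], some real polynomial $p$ of degree at most $n$ satisfies $|h-p|\le2BR^{-n}/(R-1)$ on $[-1,1]$. Take the least $n$ for which this bound is at most $\Delta/3$, and put $\phi=p+\sum_j\log|u-u_j|$. An alternating sequence of length $m$ forces $m-2$ sign changes of $\phi'$.

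If there are no $u_j$, there are at most $n$ sign changes. Otherwise, let $N\in\{n+1,n+2\}$ be even. Then $\phi^{(N)}<0$ on $(-1,1)$, so $\phi'$ has at most $n+1$ zeros by Rolle's theorem. Hence $m\le n+3$. ∎

*Proof of Theorem 3.1.* **Upper bound.** Put $X=J^{-1}$ and fix $1<R<R'<\rho$. Up to a constant, $\ell$ is the sum of $\log|X(u)-z|$ over the at most $2S$ roots $z$ of the polynomials $\lambda_s$.

If $z\notin X(E_{R'})$, the logarithmic derivative of $X(u)-z$ is bounded on $E_R$, uniformly in $z$. Otherwise $z\in U$, so $z$ is real, and $z\notin(0,1)$ because $\lambda_s>0$ there. Hence $z=X(u_j)$ for a real $u_j\notin(-1,1)$. The function $(X(u)-X(u'))/(u-u')$ is holomorphic and non-zero on $E_\rho\times E_\rho$, so its logarithmic derivative in $u$ is bounded on $E_R\times E_{R'}$.

Up to a constant, $\ell$ thus has the form in Lemma 3.2 with $B=CS$. This gives $2k+1\le L/\log R+O(1)$. Now let $R\uparrow\rho$.

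**Lower bound.** Take $\tilde U$ and $\tilde J$ from Lemma 3.1. Let $\Psi$ map $\{|\zeta|>1\}$ conformally onto the exterior of $\tilde U$, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. Both $\Psi$ and $\tilde J$ extend analytically across the boundary. Let $T_n$ be the Chebyshev polynomial, let $A$ be a constant to be chosen, and put
$$
F=A\,T_n\circ\tilde J,\qquad G(\zeta)=\zeta\,(F\circ\Psi)'(\zeta)=\sum_{m\in\mathbb Z}G_m\zeta^m\quad(|\zeta|=1).
$$
The $G_m$ are real by symmetry. Since $T_n((\omega+\omega^{-1})/2)=(\omega^n+\omega^{-n})/2$, we have $|G'|\le CAn^2\tilde\rho^{\,n}$ on the circle. By Parseval's identity and the Cauchy–Schwarz inequality, the function
$$
\sigma(\varphi)=-2\sum_{m\ge1}G_m\cos m\varphi
$$
satisfies $|\sigma|\le CAn^2\tilde\rho^{\,n}$. Take the largest $n$ for which this bound is at most $S$. Then $n\sim\log S/\log\tilde\rho$.

For $x\in[0,1]$, the expansion of $1/(\Psi(\zeta)-x)$ contains only negative powers of $\zeta$. Cauchy's formula therefore gives
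$$
F'(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{G(e^{i\varphi})}{\Psi(e^{i\varphi})-x}\,d\varphi
=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{2S+\sigma(\varphi)}{x-\Psi(e^{i\varphi})}\,d\varphi .
$$
Integrating in $x$, we obtain
$$
F(x)+\text{const}=\int_0^\pi\log|x-\Psi(e^{i\varphi})|^2\,\frac{2S+\sigma(\varphi)}{2\pi}\,d\varphi .
$$
The measure on the right is positive and has mass $S$. Cut $[0,\pi]$ into $S$ intervals of mass one, and choose a point $\varphi_s$ in each. The sum $\sum_s\log|x-\Psi(e^{i\varphi_s})|^2$ differs from the integral by at most the total variation of $\varphi\mapsto\log|x-\Psi(e^{i\varphi})|^2$. This is bounded by a constant $V$ that depends only on $\tilde U$.

The sum has the form (2.2), because $\Psi(e^{i\varphi_s})\notin U$. Take $A=V+1$. Since $F$ alternates between $\pm A$ at $n-1$ points of $(0,1)$, the sum has $n/2-O(1)$ peaks of depth $2$. Apply Lemma 2.1 and let $\tilde\rho\to\rho$. ∎

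## 4. Models in which all substitutions are allowed

For a general rate matrix the $\lambda_s$ need not be polynomials in any exponential. We work instead in the variable $w=\log t$, with the following counting lemma, proven in the Appendix.

**Lemma 4.1.** *For $\theta>0$ and $H\ge2$ there are constants $I>0$ and $C_0$, with $I\to\pi\theta$ as $H\to\infty$, such that the following holds. Let $w_1<\dots<w_n$ be a $\Delta$-alternating sequence of stationary points of $\phi$ in an interval of length $W$. Suppose that $\phi$ is holomorphic, with $|\phi'|\le B$, on the rectangle $[w_1-2H,w_n+2H]+i[-\theta,\theta]$. Then*
$$
n\le\frac{W+H}{I}\Big(\log^+\frac{BW}{\Delta}+C_0\Big).
$$

The next lemma holds for every value of $d$.

**Lemma 4.2.** *For fixed $\varepsilon>0$, a $\Delta$-alternating sequence of stationary points of $\ell$ in $[\varepsilon,\infty)$ has length $O(L\log L)$.*

*Proof.* By reversibility, $P_{ij}(t)$ is a positive constant plus a combination of exponentials $e^{-\mu t}$ with real $\mu>0$. It is also positive for $t>0$. So for some small $\theta>0$ we have $\operatorname{Re}P_{ij}(t)\ge c$ and $|tP'_{ij}(t)|\le C$ on the region $|t|\ge e^{-4}\varepsilon$, $|\arg t|\le\theta$. There $\ell$ is holomorphic and $|t\ell'(t)|\le CS$.

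For real $t\ge\varepsilon$ we also have $|\ell'(t)|\le CSe^{-ct}$, so at most one point of the sequence exceeds $CL$. Apply Lemma 4.1 to $\phi(w)=\ell(e^w)$ and the other points, with $H=2$, $B=CS$ and $W=O(\log L)$. ∎

**Theorem 4.1.** *If $d=1$, then $M_Q(S,\Delta)=O(L\log L)$.*

*Proof.* Normalize each $b^s$ to lie in the probability simplex, and write $\lambda_b=\sum b_{ij}P_{ij}$. If $\lambda_b(0)=0$, then $b$ has zero diagonal and $\lambda_b'(0)=\sum b_{ij}Q_{ij}>0$. So on some closed disc about $0$, the function $\lambda_b$ has no zero except possibly a simple one at $0$.

By Rouché's theorem, for $b'$ near $b$ the function $\lambda_{b'}$ has at most one zero in this disc, and it lies near $0$. This zero is real by symmetry, and it is not positive. After we divide by the corresponding linear factor, the modulus is bounded above and below on the boundary circle, and hence in the disc.

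By compactness of the simplex, on a fixed disc about $0$ we can therefore write
$$
\ell(t)=\text{const}+h(t)+\sum_j\log(t+\tau_j),\qquad\tau_j\ge0,
$$
with $h$ holomorphic and $|h|\le CS$. After an affine change of variable, Lemma 3.2 bounds $\Delta$-alternating sequences in a fixed interval $(0,\varepsilon)$ by $O(L)$. Lemma 4.2 handles $[\varepsilon,\infty)$. ∎

The factor $\log L$ cannot be removed in general, as we show in the Appendix.

**Theorem 4.2.** *There is a six-state rate matrix with $d=1$ for which $M^{\rm hom}_Q(S,\Delta)\ge cL\log L$ for all large $L$.*

## 5. Models with forbidden substitutions

**Theorem 5.1.** *If the substitution graph of $Q$ has diameter $d\ge2$, then*
$$
M_Q(S,\Delta)=\Big(\frac{d}{4\pi^2}+o(1)\Big)\log^2\frac S\Delta .
$$

The proof rests on two observations. Near $t=0$, a site likelihood resembles a polynomial of degree $d$ with non-negative coefficients, so its roots keep an angle of about $\pi/d$ from the positive axis. Also, at a stationary point $t$, only about $St$ sites can favor a substitution on the edge. Together these allow $(d/2\pi^2)\log(St/\Delta)$ peaks per unit of $\log t$, and integration over $\Delta/S<t<1$ gives the stated constant.

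### 5.1 The upper bound

Fix $\theta<\pi/d$ and $H\ge2$. For $y>0$ define
$$
m(y)=\sum_{s}\frac{\sum_{i\ne j}b^s_{ij}c_{ij}y^{d_{ij}}}{\sum_{i,j}b^s_{ij}c_{ij}y^{d_{ij}}}.
$$
This function is non-decreasing, and $m(Ry)\le R^dm(y)$ for $R\ge1$.

Let $|\arg t|\le\theta$ and $0<|t|\le\varepsilon_0$, with $\varepsilon_0$ small. By (2.1), the arguments of all the $P_{ij}(t)$ lie within $d\theta/2+O(\varepsilon_0)<\pi/2$ of $(d/2)\arg t$. Hence
$$
|\lambda_s(t)|\ge c\sum_{i,j} b^s_{ij}c_{ij}|t|^{d_{ij}},
$$
and $\ell$ is holomorphic in this sector. Since $tP_{ij}'/P_{ij}=d_{ij}+O(|t|)$, we obtain
$$
|t\ell'(t)|\le C\big(m(|t|)+S|t|\big),\qquad\text{and}\qquad t\ell'(t)\ge c\,m(t)-CSt\quad\text{for real }t.
$$
At a stationary point $t_*\le\varepsilon_1:=e^{-2H}\varepsilon_0$, the second inequality gives $m(t_*)\le CSt_*$. The first then gives
$$
|t\ell'(t)|\le CSt_*\qquad\text{for }0<|t|\le e^{2H}t_*,\quad|\arg t|\le\theta. \tag{5.1}
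$$

Suppose that $\ell$ has $k$ peaks of depth $\Delta$, and consider the associated $2k-1$ stationary points. Put $q=\max_i|Q_{ii}|$. The entries of $e^{qt}P(t)$ are non-decreasing, so $\ell'\ge-qS$. As $\ell$ drops by $\Delta$ between the first two points, all points but the first are at least $e^{-L}/q$. By Lemma 4.2, only $O(L\log L)$ of them exceed $\varepsilon_1$.

In the variable $w=\log t$, cover $[-L-\log q,\log\varepsilon_1]$ by consecutive windows of length $W=\sqrt L$. There are $W+O(1)$ windows. In the $p$th window, apply (5.1) with $t_*$ the last of our points in that window. We may then use Lemma 4.1 with $B=C\Delta e^{pW}$. Summing over the windows,
$$
2k\le\sum_{p\le W+O(1)}\frac{W+H}{I}\big(pW+O(\log L)\big)+O(L\log L)=(1+o(1))\frac{L^2}{2I}.
$$
Letting $H\to\infty$ and then $\theta\uparrow\pi/d$ proves the upper bound in Theorem 5.1.

### 5.2 The lower bound

Take $\Delta=1$, so that $L=\log S$. Choose states $a,b$ with $d_{ab}=d$. By (2.1),
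$$
z=\big(P_{ab}(t)/P_{aa}(t)\big)^{1/d}
$$
is an analytic, increasing coordinate near $t=0$. Write $-\log P_{aa}(t)=f(z)$. Then $f$ is analytic near $0$, with $f(0)=0$ and $f'(0)>0$. We use only the vectors
$$
v^s=e_a+\tau_s^{-d}e_b,\qquad0<\tau_s\le\infty, \tag{5.2}
$$
where $e_i$ denotes a coordinate vector. If $n(\tau)=\#\{s:\tau_s\le\tau\}$, the function (2.2) equals
$$
\sum_s\log\big(1+(z/\tau_s)^d\big)-Sf(z)=\mathcal Tn(z)-Sf(z),\qquad
\mathcal Tn(z):=\int_0^\infty n(\tau)\,\frac{d\,z^d}{\tau^d+z^d}\,\frac{d\tau}\tau .
$$
The transform $\mathcal T$ is approximately inverted by the following lemma, proven in the Appendix.

**Lemma 5.1.** *Let $F$ be holomorphic on $\Sigma=\{0<|z|\le\tau_0,\ |\arg z|\le\pi/d\}$ and real on the positive axis, with $F(z)=O(|z|)$. Put*
$$
n_F(\tau)=\pi^{-1}\operatorname{Im}F\big(\min(\tau,\tau_0)\,e^{i\pi/d}\big).
$$
*Then $\mathcal Tn_F(z)=F(z)+E(z^d)$ for $0<z<\tau_0$, where $E$ is holomorphic near $0$, has real coefficients and vanishes at $0$. For $z\le\tau_0/2$, the value $|E(z^d)|$ is at most the maximum of $|F|$ on the arc $|z|=\tau_0$ of $\Sigma$.*

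Fix $\eta\in(0,1/2)$ and an integer $N\ge1/\eta$.

**Step 1: a nearly flat likelihood.** We have $n_f'(0)=f'(0)\sin(\pi/d)/\pi>0$. This is where $d\ge2$ is used. Fix $\tau_0<1$ so small that $n_f'$ is bounded below by a positive constant on $(0,\tau_0)$ and $n_f(\tau_0)\le1/2$. By Lemma 5.1, $\mathcal Tn_f=f+\sum_{m\ge1}\epsilon_mz^{dm}$ near $0$, for some real $\epsilon_m$.

By linear independence of the powers $u^{-dj-1}$, there are smooth functions $\chi_1,\dots,\chi_N$, supported in $(1,2)$, with
$$
d(-1)^{j-1}\int\chi_m(u)\,u^{-dj-1}\,du=\delta_{jm}\qquad(1\le j,m\le N).
$$
Expanding the kernel of $\mathcal T$ shows that $\mathcal T\chi_m=z^{dm}+O(z^{d(N+1)})$. Put
$$
n_0(\tau)=n_f(\tau)-\sum_{m\le N}\epsilon_m\sigma^{dm}\chi_m(\tau/\sigma).
$$
The correction has derivative $O(\sigma^{d-1})$. So for a small fixed $\sigma$,
$$
c\le n_0'\le C\ \text{ on }(0,\tau_0),\qquad n_0(0)=0,\qquad n_0\le\tfrac12,\qquad\mathcal Tn_0=f+O(z^N),
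$$
and $n_0$ is constant on $[\tau_0,\infty)$.

**Step 2: an oscillation of increasing frequency.** Put $\alpha=(1-\eta)d/\pi$, $z_0=S^{\eta-1}$ and $z_1=S^{-\eta}$, and let
$$
F(z)=L^2\cos\Big(\frac\alpha2\log^2(Sz)\Big)\Big(\frac z{z+z_0}\Big)^N\Big(\frac{z_1}{z+z_1}\Big)^N .
$$
Let $z\in\Sigma$ and $u=\log(S|z|)\le L$. The argument of the cosine has imaginary part at most $(1-\eta)|u|$ in modulus. Also $\operatorname{Re}z\ge0$. Therefore
$$
|F(z)|+\frac{|zF'(z)|}{1+|u|}\le CL^2e^{(1-\eta)|u|}\min(1,e^{u-\eta L})^N\min(1,z_1/|z|)^N .
$$
In particular $F=O(|z|)$ as $z\to0$, and $|F|\le CL^2S^{1-\eta-\eta N}=o(1)$ on the arc $|z|=\tau_0$.

Next we bound $|F'|/S=e^{-u}|zF'|$. For $u\ge0$, the inequality $\min(1,y)^N\le y^\eta$ gives the bound $CL^3S^{-\eta^2}$. For $u<0$, the bound is $CL^2S^{-\eta N}$, since $N\ge2$. Hence $\sup_\Sigma|F'|=o(S)$.

**Step 3: rounding.** For large $S$, the function $\tilde n=Sn_0+n_F$ is continuous and non-decreasing, and $0\le\tilde n(\tau)\le\min(S,CS\tau)$. So $n=\lfloor\tilde n\rfloor$ is the counting function of a choice of $\tau_1,\dots,\tau_S$ in (5.2).

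Since $0\le\tilde n-n\le\min(1,CS\tau)$, splitting the integral at $1/S$ and at $1$ gives $\mathcal T(\tilde n-n)=O(L)$ for $z\le1$. Also $Sz^N\le1$ for $z\le z_1$. By Lemma 5.1 and Step 1,
$$
\mathcal Tn(z)-Sf(z)=F(z)+O(L),\qquad0<z\le z_1 .
$$

On $[z_0,z_1]$, the two rational factors of $F$ have product at least $4^{-N}$. Thus $F$ oscillates with amplitude at least $4^{-N}L^2$, which dominates the error. As $\log(Sz)$ runs from $\eta L$ to $(1-\eta)L$, the number of periods of the cosine is
$$
\frac{\alpha}{4\pi}\big((1-\eta)^2-\eta^2\big)L^2=(1-\eta)(1-2\eta)\frac{d}{4\pi^2}L^2 .
$$
All but $O(1)$ of them give a peak of depth greater than $1$. Applying Lemma 2.1 and letting $\eta\to0$ completes the proof of Theorem 5.1. ∎

## 6. Codon models

For $d\ge2$, Lemma 2.1 uses a different rate matrix on the other edges, as the setting of [3] permits. This freedom can matter. Suppose that the three positions of a triplet evolve independently under the Jukes–Cantor model on all 64 triplets. Then $d=3$, but every homogeneous likelihood is a Jukes–Cantor likelihood with $3S$ sites, and is unimodal.

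Removing the stop codons TAA, TAG and TGA changes this completely. By a *codon model* we mean a reversible rate matrix on the 61 sense codons whose positive entries are exactly the single-nucleotide changes. The models of [6, 10] with positive parameters are of this form.

**Theorem 6.1.** *For every codon model,*
$$
M_Q^{\rm hom}(S,\Delta)=\Big(\frac3{4\pi^2}+o(1)\Big)\log^2\frac S\Delta .
$$

*Proof.* We first check that graph distance equals Hamming distance. Two codons at Hamming distance two have two intermediates, which are at distance two from each other. Both intermediates are stops only if they are TAG and TGA, and then one of the two codons is the stop TAA. For codons at distance three, the three possible first steps are pairwise at distance two, so one of them is a sense codon. Hence $d=3$, and Theorem 5.1 gives the upper bound.

For the lower bound, put $a=\mathrm{TCA}$ and $b=\mathrm{CAC}$. By Section 5.2, it suffices to approximate the vectors (5.2), up to scalars, by the conditional likelihood vectors at the root of a homogeneous tree. We then attach the edge of interest to the root, with a leaf showing $a$ at every site.

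**Step 1.** Consider a star whose edges have length $\delta\to0$. By (2.1), its normalized root vector converges to a vector whose support is the set of sense codons with least total distance to the leaves.

Take the leaves TCA, TCA, CAA, CAA, TAC. The stop codon TAA agrees with them in 10 positions, TCA and CAA agree in 9, and all other triplets agree in fewer. So the limiting support is $A_1=\{\mathrm{TCA},\mathrm{CAA}\}$. In the same way, the leaves TCA, TCA, TAC, TAC, CAA give $A_2=\{\mathrm{TCA},\mathrm{TAC}\}$.

**Step 2.** Join three copies of each star, and two leaves showing $b$, to a new root by edges of length $\delta'$. Let $\delta\to0$ and then $\delta'\to0$. The limiting support is the set of minimizers of
$$
\Phi(i)=3\operatorname{dist}(i,A_1)+3\operatorname{dist}(i,A_2)+2d_{ib}.
$$
We have $\Phi(a)=\Phi(b)=6$ and $\Phi(\mathrm{CAA})=\Phi(\mathrm{TAC})=8$. For every other codon all three distances are positive, so $\Phi\ge8$. The root vector thus tends to $w_ae_a+w_be_b$ with $w_a,w_b>0$. We use this labeling at all sites.

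**Step 3.** For each $s$, attach to the root two pairs of leaves. Each pair has edge lengths $\delta''u_s$ and $\delta''$, with $u_s>0$. At site $s$, the first leaf of both pairs shows $b$ and the second shows $a$. At the other sites, one pair is labeled in this way and the other is reversed.

Pass to the limit in Step 2, and then let $\delta''\to0$. By (2.1), the ratio of the $b$-entry to the $a$-entry of the root vector at site $s$ tends to
$$
(w_b/w_a)\,(c_{ba}/c_{ab})^{2S}\,u_s^{-6}.
$$
These $S$ ratios can be prescribed independently in $(0,\infty)$, and the value $0$ is obtained as a further limit. ∎

## 7. Conclusions and discussion

Although one-dimensional likelihoods can have a number of local maxima proportional to $S$, at most $O(\log^2S)$ of them are significant under any fixed reversible model. For $k$ peaks of a fixed depth, the least number of sites is:

1. $(\rho^2+o(1))^k$, with $\rho^2\approx31$, for the Kimura 2-parameter model with $\kappa=3$;
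2. $\exp\big((2\pi+o(1))\sqrt{k/d}\,\big)$ for any model whose substitution graph has diameter $d\ge2$. For codon models this holds with $d=3$ on homogeneous trees.

These are asymptotic worst-case statements, and our trees are tuned and have very short edges. They do not say how often significant peaks occur in real data. We have also left two counts undetermined: the exact order for a general matrix with $d=1$, and the homogeneous count for a general matrix with $d\ge2$. The example in Section 6 shows that the latter is not a function of the diameter alone.

## Appendix

*Proof of Lemma 2.1.* We adapt the cyclic relabeling used in [3, Theorem 4.4]. By continuity we may assume that the $v^s$ are positive. Identify $\Omega$ with $\mathbb Z/r\mathbb Z$. Let $Q'=Q$ if $d=1$, and otherwise let $Q'$ be the Felsenstein 1981 matrix with the same stationary distribution. Put $g_i=\prod_{j\ne i}Q'_{ij}>0$.

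Form a star with a leaf $(s,j,k)$ for each $s\le S$ and $j,k\in\Omega$. Its edge has rate matrix $Q'$ and length $\delta u_{sj}$. It shows $j$ at site $s$, and $j+k$ at the other sites. Add the edge of interest, with a leaf that always shows $a$.

At any site, the $r$ leaves with a given $(s,k)$ show each state once. If the center has state $i$, they contribute
$$
(1+o(1))\,\delta^{r-1}g_i\,u_{sj^*}^{-1}\prod_ju_{sj}\qquad(\delta\to0),
$$
where $(s,j^*,k)$ is the leaf that shows $i$. At site $s$ we have $j^*=i$. At the other sites, $j^*$ runs through $\Omega$ as $k$ does. The conditional likelihood vector of site $s$ at the center is therefore asymptotically proportional to $(g_i^{rS}u_{si}^{-r})_i$. Choosing $u_{si}=g_i^S(v_i^s)^{-1/r}$ and rooting the tree at the added leaf gives (2.2). ∎

*Proof of Lemma 3.1.* The two circles bounding $U$ meet at $z_\pm=(-1\pm i\sqrt7)/4$. The map $z\mapsto(z_+-z)/(z-z_-)$ takes $U$ onto a sector. It takes a real point $x$ to $e^{2i\psi(x)}$, where $\psi(x)=\arctan((4x+1)/\sqrt7)$. We have $U\cap\mathbb R=(-2,1+\sqrt2)$ and
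$$
\psi(-2)=\beta-\tfrac\pi2,\qquad\psi(0)=\beta,\qquad\psi(1)=3\beta,\qquad\psi(1+\sqrt2)=\tfrac\pi4+\tfrac{3\beta}2 .
$$
A rotation and a power take the sector onto the upper half-plane. The points $0$ and $1$ go to $e^{i\alpha_0}$ and $e^{i\alpha_1}$, where
$$
\alpha_0=\frac{2\pi^2}{3\pi+2\beta},\qquad\alpha_1=\frac{2\pi^2+8\pi\beta}{3\pi+2\beta}.
$$
Their pseudo-hyperbolic distance is $\sin\frac{\alpha_1-\alpha_0}2\big/\sin\frac{\alpha_1+\alpha_0}2=r_0$. So the Riemann map of $U$ onto the unit disc $\mathbb D$ that fixes $0$ with positive derivative takes $[0,1]$ onto $[0,r_0]$.

The ring $\mathbb D\setminus[0,r]$ has modulus $\mu(r)=\frac\pi2K(\sqrt{1-r^2})/K(r)$, a continuous and strictly decreasing function [8, Chapter II]. The ring $E_\rho\setminus[-1,1]$ has modulus $\log\rho=\mu(r_0)$, by the Joukowski map. Hence the Riemann map of $E_\rho$ that sends $-1$ to $0$ with positive derivative also takes $[-1,1]$ onto $[0,r_0]$. Composing one map with the inverse of the other gives $J$.

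For $\tilde U$, take the interior of the image of $|\zeta|=1+\varepsilon$ under the exterior Riemann map of the Jordan domain $U$. These domains decrease to their kernel $U$ as $\varepsilon\to0$. By Carathéodory's kernel theorem [12, Theorem 1.8] their Riemann maps converge, so the same construction gives $\tilde\rho\to\rho$. ∎

*Proof of Lemma 4.1.* Put $g(x)=\log\coth(\pi|x|/4\theta)$. This function is convex and decreasing on $(0,\infty)$, and $\int_{\mathbb R}g=\pi\theta$. Define
$$
k(x)=\big(g(|x|+1/H)-g(H)\big)_+,\qquad I=\int_{\mathbb R}k,\qquad C_0=k(0).
$$
Then $I>0$, and $I\to\pi\theta$ by monotone convergence. Put $V=\log^+(BW/\Delta)$.

For $i<n$, choose $y_i\in(w_i,w_{i+1})$ with $|\phi'(y_i)|\ge\Delta/W$. On the rectangle $[y_i-2H,y_i+2H]+i[-\theta,\theta]$, divide $\phi'(w)$ by the product of $\tanh(\pi(w-w_j)/4\theta)$ over all $j$ with $|w_j-y_i|\le H$. The quotient is holomorphic. Each factor has modulus $1$ on the horizontal sides, and modulus at least $e^{-g(H)}$ on the vertical sides. The maximum principle gives
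$$
\sum_jk(y_i-w_j)\le\sum_j\big(g(y_i-w_j)-g(H)\big)_+\le V .
$$
Since $k$ is non-increasing in $|x|$, we have $k(y_i-w_j)\ge k(w_{i+1}-w_j)$ for $j\le i$, and $k(y_i-w_j)\ge k(w_j-w_i)$ for $j>i$. Summing over $i$ and adding the diagonal terms yields
$$
\sum_{i,j}k(w_i-w_j)\le n(V+C_0).
$$

By convexity, $k(x)=\int(h-|x|)_+\,\nu(dh)$ for a positive measure $\nu$ on $(0,H]$, and $\int h^2\,\nu(dh)=I$. For each $h\le H$, the Cauchy–Schwarz inequality gives
$$
\sum_{i,j}(h-|w_i-w_j|)_+=\int\Big(\sum_i\mathbf 1_{[w_i,w_i+h]}\Big)^2\ge\frac{n^2h^2}{W+H}.
$$
Integrating against $\nu$, we conclude that $n^2I/(W+H)\le n(V+C_0)$. ∎

*Proof of Theorem 4.2.* On six states, let $A_j$ average the first $j+1$ coordinates and fix the others. Put $Q=\sum_{j=1}^5a_j(A_j-\mathrm{Id})$ with $a_j>0$. This matrix is symmetric and has $d=1$. The vector with $m$ ones, then $-m$, then zeros, is an eigenvector with eigenvalue $-(a_m+\dots+a_5)$. Choose the $a_j$ so that these five sums are $2\sqrt2,\ 1+\sqrt2,\ 2,\ \sqrt2,\ 1$.

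Put $x=e^{-t}$ and $y=e^{-\sqrt2t}$. Each of the eigenvectors has first coordinate $1$. So for a small fixed $\varepsilon\le1/4$, every function
$$
\lambda_{\varphi,\psi}=|1+\varepsilon(e^{i\varphi}x+e^{i\psi}y)|^2
$$
equals $(P(t)v)_1$ for a positive vector $v$. Expanding the logarithm,
$$
\log\lambda_{\varphi,\psi}=2\sum_{(m,n)\ne(0,0)}\gamma_{mn}\cos(m\varphi+n\psi)\,x^my^n,\qquad|\gamma_{mn}|\ge(\varepsilon/2)^{m+n}.
$$
Let $\mathcal N$ be the set of non-zero numbers $\omega=m+n\sqrt2$ with integers $m,n\ge0$, and put $\xi_0=\log(2/\varepsilon)$. Let $D(\xi)=\sum_{\omega\in\mathcal N}c_\omega e^{-\omega\xi}$ with real coefficients and $\sum|c_\omega|\le1$. Then
$$
1+\sum_\omega c_\omega e^{-\omega\xi_0}\gamma_{mn}^{-1}\cos(m\varphi+n\psi)
$$
is a probability density with respect to the uniform distribution on the torus. Under it, $\log\lambda_{\varphi,\psi}(t)$ has mean $D(t+\xi_0)$.

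Draw $S$ sites independently from this density. By Chebyshev's inequality, at any $O(L\log L)$ given points, their sum is within $S^{3/5}$ of $SD(t+\xi_0)$ with positive probability. By Lemma 2.1, it remains to find $D$ that alternates in sign, with modulus at least $S^{-1/3}$, at $cL\log L$ points of $[\xi_0+1,L^{1/4}]$. Here $\Delta=1$ and $L=\log S$.

Put $N=\lfloor L/12\rfloor$ and
$$
D_0(\xi)=\int_0^\infty e^{-(\sqrt L+u)\xi}e^{-u}\cos(N\log u)\,du
=\operatorname{Re}\frac{\Gamma(1+iN)\,e^{-\sqrt L\,\xi}}{(1+\xi)^{1+iN}} .
$$
We have $|\Gamma(1+iN)|^2=\pi N/\sinh\pi N\ge e^{-\pi N}$. So for large $L$, the function $D_0$ alternates in sign at $cL\log L$ points of the interval, with modulus at least $2e^{-2N}$.

Since $\sqrt2$ is badly approximable, the numbers $n\sqrt2$ with $0\le n\le\sqrt L/2$ are $O(L^{-1/2})$-dense modulo one. Hence $\mathcal N$ meets every interval of length $h=CL^{-1/2}$ beyond $\sqrt L$. For $p\ge\sqrt L$ and $1\le j\le N$, let $\omega_j$ be the least element of $\mathcal N$ in $[p+2jh,\ p+(2j+1)h]$. Then $|p-\omega_j|\le3jh$ and $|\omega_i-\omega_j|\ge|i-j|h$.

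Lagrange interpolation at these nodes approximates $e^{-p\xi}$ by a combination of the $e^{-\omega_j\xi}$. The $j$th weight has modulus at most $3^N\binom Nj$, so the moduli sum to at most $6^N$. The error is at most $(3h\xi)^N\le(CL^{-1/4})^N=o(e^{-2N})$.

Substitute these combinations into the integral for $D_0$, with $p=\sqrt L+u$, and divide by $6^N$. The result is a series $D$ with $\sum|c_\omega|\le1$. It alternates in sign at the same points, with modulus at least $6^{-N}e^{-2N}\ge e^{-4N}\ge S^{-1/3}$. ∎

*Proof of Lemma 5.1.* Put $y=z^d$ and $Y=\tau_0^d$. Apply Cauchy's formula to $F(\zeta^{1/d})/\zeta$ in the disc $|\zeta|<Y$ slit along the negative axis. The small circle about $0$ contributes nothing in the limit, because $F(z)=O(|z|)$. The jump of $F(\zeta^{1/d})$ across the slit at $\zeta=-\tau^d$ is $2\pi i\,n_F(\tau)$. Hence
$$
F(z)=\int_0^{\tau_0}n_F(\tau)\,\frac{d\,z^d}{\tau^d+z^d}\,\frac{d\tau}\tau+\frac y{2\pi i}\int_{|\zeta|=Y}\frac{F(\zeta^{1/d})}{\zeta(\zeta-y)}\,d\zeta .
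$$
The range $\tau>\tau_0$ contributes $n_F(\tau_0)\log(1+y/Y)$ to $\mathcal Tn_F$. So $E(y)$ is this term minus the last term of the display. Both are holomorphic for $|y|<Y$, real for real $y$, and zero at $y=0$. For $0<y\le Y/4$, they are at most $\pi^{-1}\log(5/4)$ and $1/3$ times the maximum of $|F|$ on the arc, respectively. ∎
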